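# Contract Often Enough: A Short Proof of Exponential Convergence in Iterative Synthetic Data Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

In iterative bootstrapping, a generative model is repeatedly fine-tuned on those of its own samples that pass a verifier. How fast does its reward approach the optimum when the number of retained samples grows? Yang et al. (2025) state that some exponentially growing budget gives an explicit exponential rate, and argue through uniform convergence. We give an elementary proof from Taylor's inequality, Markov's inequality and a union bound. It attains the stated rate and probability for every exponential budget and needs no covering numbers. We take their gradient condition in the averaged form that their proof uses, and show that the theorem is false if the condition holds only sample by sample, as printed. Our proof also reveals that their worst-case cost comparison fails under these hypotheses. We prove that comparison for a class of models that allows noise at the optimum.

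## 1 Introduction

Verified synthetic data lets a model improve without new human annotations. The model proposes samples, a reward decides which to keep, and the survivors form the next training set (Zelikman et al., 2022; Dong et al., 2023). Each round costs computation, so one must decide how many samples to keep in it.

Yang et al. (2025) made this choice a mathematical problem. Their main convergence theorem (Theorem 4.3, restated as Theorem B.6) gives an exponential growth policy whose reward gap after $T$ rounds is $O((1+\zeta)^{-2T})$, for an explicit $\zeta>0$. Their results on increasing policies and on cost are derived from it. The argument compares empirical and population losses uniformly over the parameter space. It uses Rademacher complexity, Dudley's entropy integral, a Chernoff bound for the number of accepted samples, and an induction that tunes the batch size to the error.

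How much of this is needed?

We show that a second moment suffices. A smooth nonnegative loss has a small gradient wherever it is small, so the gradient noise shrinks together with the signal. A round with $n$ samples therefore contracts the expected loss except with probability $O(1/n)$, however close the model is to optimal. Under exponential growth these probabilities are summable, and the theorem follows.

Our contributions are the following.

- We prove the convergence theorem for every exponential policy (Theorem 2). The whole proof is Appendix A. It reaches the stated exponent $2T$, whereas the original induction ends at $(1+\zeta)^{-T}$.
- We show that one hypothesis must be read as the original proof uses it. With the printed wording the theorem is false (Proposition 4).
- We show that the claimed worst-case cost advantage of exponential policies fails under these hypotheses (Proposition 5), and we prove a corrected version (Theorem 6).

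## 2 Related Work

**Iterative Bootstrapping.** Ferbach et al. (2024) analyze retraining on curated samples at the population level. The finite-sample model and the assumptions used here are due to Yang et al. (2025). More recently, Liu et al. (2026) bound the reward of iterated maximum likelihood over finite model classes, and Sheen and Zhou (2026) treat verified linear regression. These works study different updates. We know of no other proof of the theorem considered here.

**Stochastic Gradients with Vanishing Noise.** The closest argument is that of Bassily, Belkin and Ma (2018). For a fixed data distribution, they combine the Polyak–Łojasiewicz inequality with the bound $\|\nabla l\|^2=O(l)$ for smooth nonnegative losses, and obtain contraction in expectation. We borrow that combination. Their conclusion does not transfer directly, because our distribution moves with the parameter, and the assumption controlling this movement applies only to steps that lower the loss. We therefore bound the probability of a bad step. The event we use is a variant of the norm test of Byrd et al. (2012).

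**Growing Batch Sizes.** Geometric sample growth is classical in stochastic optimization (Friedlander and Schmidt, 2012; Byrd et al., 2012), and Pasupathy et al. (2018) compare its efficiency with polynomial growth. Theorem 6 is a first-hitting-time result of the same kind. Its proof uses the expectation–maximization bound on the log reward due to Dayan and Hinton (1997).

## 3 Problem Formulation and Preliminary Analysis

We first recall the model and then look at an example that shows the mechanism of the proof.

### 3.1 Problem Formulation

A generator with parameter $\theta\in\Theta\subseteq\mathbb R^p$ produces $x\sim\mathcal P_\theta$, and a reward model assigns it a score $\mathcal R(x)\in[0,1]$. Write
$$
r(\theta)=\mathbb E_{\mathcal P_\theta}\mathcal R(x),\qquad r^*=\sup_\Theta r,\qquad \Delta(\theta)=r^*-r(\theta).
$$
A *policy* $\pi=\{n_t\}_{t\ge0}$ is a sequence of positive integers. It is *constant* if $n_t=n_0$, *polynomial* if $n_t=\lceil n_0(1+t)^\alpha\rceil$ with $\alpha>0$, and *exponential* if $n_t=\lceil n_0(1+u)^t\rceil$ with $u>0$. Given a loss $l(x;\theta)$ and a starting point $\theta^{(0)}$, round $t$ runs as follows.

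> - **Generate and select.** Draw from $\mathcal P_{\theta^{(t)}}$, keeping each draw $x$ with probability $\mathcal R(x)$, until a batch $D_t$ of $n_t$ points is kept. Let $N_t$ be the number of draws.
> - **Update.** Set $\theta^{(t+1)}=\theta^{(t)}-\frac{\eta}{n_t}\sum_{x\in D_t}\nabla l(x;\theta^{(t)})$.

This is rejection sampling. Given the past, $D_t$ is an i.i.d. sample from $\mathcal Q_{\theta^{(t)}}$, where $d\mathcal Q_\theta=\mathcal R\,d\mathcal P_\theta/r(\theta)$. Define
$$
L_\theta(\theta')=\mathbb E_{\mathcal Q_\theta}\,l(x;\theta'),\qquad F(\theta)=L_\theta(\theta),\qquad g(\theta)=\mathbb E_{\mathcal Q_\theta}\nabla l(x;\theta).
$$
As Yang et al. do implicitly, we take the iteration to be well defined on $\Theta$. That is, for every $\theta\in\Theta$ we have $r(\theta)>0$, and for a batch of any size the segment from $\theta$ to its update lies in $\Theta$ almost surely.

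### 3.2 One-Parameter Case Study

Appendix B constructs, for each $w\in(0,1]$, a likelihood model on $\Theta=[0,\frac12]$. A retained sample has loss $\theta^2/2$ with probability close to $w$, and loss $0$ otherwise. If $Z_t$ is the fraction of the first kind in $D_t$, then
$$
\theta^{(t+1)}=(1-\eta Z_t)\,\theta^{(t)}. \tag{1}
$$
Two features matter. First, the noise is proportional to $\theta^{(t)}$, so the batch size need not keep pace with the shrinking error. Second, progress is slow for small $w$, although each sample satisfies $|\nabla l|^2=2l$. A rate must therefore come from a condition on the *averaged* gradient.

## 4 Main Theoretical Results

We now turn to the general setting. Proofs are in the appendices.

**Assumptions.** The following correspond to Assumptions B.1–B.3 of Yang et al. All constants are positive, and $\eta=1/(2\beta)$ as in their proof.

**Assumption 1** (Loss).

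(a) Each $l(x;\cdot)$ is nonnegative and $C_L$-Lipschitz, and $\|\nabla^2 l\|_{\rm op}\le\beta$.

(b) $\|g(\theta)\|^2\ge cF(\theta)$ for all $\theta\in\Theta$.

**Assumption 2** (Change of distribution). There is $\gamma\in(0,1]$ such that, whenever $\|\theta'-\theta\|\le2C_L/\beta$ and $L_\theta(\theta')\le F(\theta)$,
$$
F(\theta')-F(\theta)\le\gamma\big(L_\theta(\theta')-F(\theta)\big).
$$

**Assumption 3** (Loss and reward). $c_3F\le\Delta\le c_2F$ on $\Theta$.

*Remark.* In place of Assumption 1(b), Yang et al. print $\|\nabla l(x;\theta)\|^2\ge c\,l(x;\theta)$ for a single sample. Their proof applies this inequality to the average loss of a batch, in the last line of the Taylor expansion in their Appendix B.4. By the law of large numbers, the inequality for batch averages implies 1(b). So we assume no more than their proof uses. We do not need their covering bound, their conditions on $\theta^{(0)}$, or the identity $l=-\log p_\theta$.

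**Convergence.** Put
$$
\zeta=\frac{\gamma c}{8\beta-\gamma c},\qquad K=\frac{16\beta}{c},
$$
where $\gamma c<8\beta$ as in the original statement. Everything rests on one estimate.

**Lemma 1** (One-Step Contraction). *Under Assumptions 1 and 2, let $\theta'$ be the update of any $\theta\in\Theta$ from a batch of size $n$. With probability at least $1-K/n$,*
$$
F(\theta')\le(1+\zeta)^{-2}F(\theta).
$$

The failure probability does not depend on $\theta$, so we can sum it over rounds.

**Theorem 2** (Exponential Convergence). *Under Assumptions 1–3, let $\pi$ be any exponential policy, or more generally any policy with $\sum_t1/n_t<\infty$. Given $\delta>0$, choose $s\ge0$ with $K\sum_{t\ge s}1/n_t\le\delta$. With probability at least $1-\delta$,*
$$
r^*-r(\theta^{(T)})\le\frac{c_2}{c_3}(1+\zeta)^{2s}\,(1+\zeta)^{-2T}\qquad\text{for all }T\ge0. \tag{2}
$$
*In particular, taking $\delta=n_0^{-4}$, for every $T\ge1$ we have*
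$$
r^*-r(\theta^{(T)})=O\big((1+\zeta)^{-2T}\big)\quad\text{with probability at least }1-\sum_{t=0}^{T-1}n_t^{-4}.
$$

The last display is the conclusion of Theorem 4.3 of Yang et al. The implied constant is deterministic and depends only on the policy and the constants in the assumptions. For an exponential policy, any $s$ with $(1+u)^{s-1}\ge K/(u n_0\delta)$ will do.

Their Theorem 4.2 on increasing policies follows from the same lemma.

**Corollary 3** (Increasing Policies). *Under Assumptions 1–3, if $n_t\to\infty$, then $\Pr[\Delta(\theta^{(T)})\le\varepsilon]\to1$ for every $\varepsilon>0$. In particular, this probability exceeds $1-\sum_{t<T}n_t^{-4}$ for large $T$.*

The case study shows that the printed gradient condition cannot replace Assumption 1(b).

**Proposition 4** (The Single-Sample Condition Is Insufficient). *There is a likelihood model satisfying Assumptions B.1–B.3 of Yang et al. as printed, with $\beta=6$, that has the following property. For every non-optimal $\theta^{(0)}$, every $\eta\in(0,\frac12]$, every policy and every $A>0$,*
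$$
\Pr\big[\Delta(\theta^{(T)})\le A(1+\zeta)^{-2T}\big]\to0 .
$$

**Cost.** Let $C(\pi,T)=\sum_{t<T}(c_{\rm g}N_t+c_{\rm t}n_t)$, where $c_{\rm g},c_{\rm t}\ge0$ are not both zero. Let $T^*$ be the first $T$ with $\Delta(\theta^{(T)})\le\varepsilon$, or $\infty$ if there is none. Theorem 4.4 of Yang et al. asserts that, for small $\varepsilon$, the worst-case value of $C(\pi,T^*)$ for their exponential policy is no larger than for any constant or polynomial policy.

This cost is random, so we make the comparison precise as follows. Fix $\delta\in(0,1)$, and for a class $\mathcal C$ of instances let
$$
W_{\mathcal C}(\pi,\varepsilon)=\inf\big\{b:\ \Pr[C(\pi,T^*)\le b]\ge1-\delta\text{ on every instance in }\mathcal C\big\}.
$$
The constants in the assumptions must be fixed across $\mathcal C$. Otherwise, letting $\beta\to\infty$ in (1) makes $W_{\mathcal C}$ infinite for every policy.

**Proposition 5** (Reversal of the Cost Comparison). *Let $\mathcal C$ consist of the instances satisfying Assumptions 1–3 with the constants in (5) below.*

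*(a) On one instance in $\mathcal C$, the gap tends to zero surely under every policy, including constant ones.*

*(b) Let $c_{\rm g}=0$. The policy $n_t=(1+t)^2$ has $W_{\mathcal C}=O(\log^3(1/\varepsilon))$. Every exponential policy has $W_{\mathcal C}\ge\varepsilon^{-a}$ for some $a>0$ and all small $\varepsilon$.*

Part (a) contradicts the error floor for constant policies in their Theorem 4.1. Part (b) contradicts their Theorem 4.4, which is claimed for all values of $c_{\rm g}$.

The cause is that Assumptions 1 and 3 force the noise to vanish at the optimum. This excludes the Gaussian example that motivates their work, where $F>0$ at the optimum. The intended comparison does hold once such examples are admitted.

Fix $\beta\ge1$, $\mu\in(0,1]$, $\sigma^2\ge\frac32$ and $r_0\in(0,\frac14]$. Let $\mathcal G$ be the class of instances with positive densities $p_\theta$, loss $l=-\log p_\theta$ and $r(\theta^{(0)})\ge r_0$, such that on $\Theta$
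$$
\|\nabla^2l\|_{\rm op}\le\beta,\qquad \mathbb E_{\mathcal Q_\theta}\|\nabla l-g(\theta)\|^2\le\sigma^2,\qquad \|g(\theta)\|^2\ge\mu\log\frac{r^*}{r(\theta)}.
$$

**Theorem 6** (Cost Comparison with Persistent Noise). *Every exponential policy with $u\le\mu/(4\beta)$ has $W_{\mathcal G}=O(1/\varepsilon)$. Every constant or polynomial policy has $\varepsilon W_{\mathcal G}\to\infty$ as $\varepsilon\to0$. Hence the exponential policy is strictly cheaper in the worst case for all small $\varepsilon$.*

To summarize:

> - **When the noise vanishes at the optimum,** every policy with $\sum_t1/n_t<\infty$ converges at the exponential rate.
> - **When the noise may persist,** slow exponential growth is cheaper in the worst case than constant or polynomial growth.

## 5 Conclusion

Exponential convergence of iterative bootstrapping follows from a variance bound at the current parameter, with no uniform control over the model class. The short proof also shows that the case for exponential budgets rests on noise that persists at the optimum. It would be useful to extend the argument to several gradient steps per batch, where later iterates are no longer independent of the data.

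## A Proof of the Convergence Theorem

*Proof of Lemma 1.* Write $F=F(\theta)$, $g=g(\theta)$ and $\theta'=\theta-\eta(g+e)$, so that $e$ is the sampling error of the batch gradient. Since $\beta\eta=\frac12$, Taylor's inequality along a segment in $\Theta$ reads
$$
l(x;\theta-\eta v)\le l(x;\theta)-\eta\langle\nabla l(x;\theta),v\rangle+\tfrac\eta4\|v\|^2. \tag{3}
$$

First take $v=\nabla l(x;\theta)$. The left side is nonnegative, so $\|\nabla l\|^2\le\frac{8\beta}3\,l$. The batch is i.i.d., hence $\mathbb E\|e\|^2\le8\beta F/(3n)$. By Markov's inequality,
$$
\|e\|^2\le cF/6\qquad\text{with probability at least }1-K/n.
$$
(If $F=0$, then $e=0$ almost surely.)

Next take $v=g+e$ and integrate (3) over a fresh $x\sim\mathcal Q_\theta$, holding the batch fixed:
$$
\begin{aligned}
\mathbb E_{\mathcal Q_\theta}\big[l(x;\theta')-l(x;\theta)\big]
&\le-\eta\langle g,g+e\rangle+\tfrac\eta4\|g+e\|^2\\
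&=\eta\Big(-\tfrac58\|g\|^2+\tfrac34\|e\|^2-\tfrac18\|g+2e\|^2\Big).
\end{aligned} \tag{4}
$$
Since $\|g\|^2\ge cF$, on the event above this gives $L_\theta(\theta')-F\le-\eta cF/2=-cF/(4\beta)\le0$. The step has length at most $\eta C_L\le2C_L/\beta$. So Assumption 2 applies, and
$$
F(\theta')\le\Big(1-\frac{\gamma c}{4\beta}\Big)F\le\Big(1-\frac{\gamma c}{8\beta}\Big)^2F=(1+\zeta)^{-2}F.\qquad\square
$$

*Proof of Theorem 2.* Call round $t$ *good* if $F(\theta^{(t+1)})\le(1+\zeta)^{-2}F(\theta^{(t)})$. By Lemma 1, applied conditionally on the past, round $t$ fails to be good with probability at most $K/n_t$. So with probability at least $1-\delta$, all rounds $t\ge s$ are good.

Assumption 3 and $\Delta\le1$ give $F\le1/c_3$ everywhere. If rounds $s,\dots,T-1$ are good, then
$$
\Delta(\theta^{(T)})\le c_2F(\theta^{(T)})\le\frac{c_2}{c_3}(1+\zeta)^{-2(T-s)}.
$$
For $T\le s$ the same bound follows from $F\le1/c_3$ alone. This is (2). $\square$

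*Proof of Corollary 3.* Fix $k$ with $(c_2/c_3)(1+\zeta)^{-2k}\le\varepsilon$. By the last display, it suffices that rounds $T-k,\dots,T-1$ be good. This fails with probability at most $K\sum_{t=T-k}^{T-1}1/n_t$, which tends to $0$. $\square$

## B The Case Study and the Counterexamples

### B.1 Construction

Fix $w\in(0,1]$ and $\Theta=[0,\frac12]$. An outcome is a pair $(i,\xi)\in\{0,1,+,-\}\times[0,1]$. The base measure gives the four labels weights $\frac{1-w}2,\frac w2,1,1$ and is Lebesgue measure in $\xi$. With $h=\theta^2/2\le\frac18$ and $m(\theta)=(1-w+we^{-h})/2$, define
$$
p_\theta(0,\xi)=1,\qquad p_\theta(1,\xi)=e^{-h},\qquad p_\theta(\pm,\xi)=(1-m)\frac{1\pm\theta}2 .
$$
This is a probability density. Let $l=-\log p_\theta$. Let $\mathcal R=\xi$ on labels $0,1$ and $\mathcal R=0$ on labels $\pm$.

Only labels $0$ and $1$ are retained, so the update is (1) and stays in $\Theta$ for $\eta\le1$. The interval $\Theta$ meets the covering condition of Yang et al. The law of the reward dominates $m(\theta)$ times Lebesgue measure on $[0,1]$, which gives their non-degeneracy condition. We check the other assumptions with
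$$
C_L=3,\quad\beta=6,\quad c=\tfrac1{108},\quad\gamma=\tfrac78,\quad c_2=\tfrac13,\quad c_3=\tfrac15. \tag{5}
$$
None of these depends on $w$.

**Loss.** On labels $0$ and $1$ the losses are $0$ and $\theta^2/2$, which satisfy Assumption 1(a) and $|l'|^2\ge cl$. On labels $\pm$ we have $\frac18\le p_\theta\le1$, so $0\le l<3$, and
$$
l'=\frac{m'}{1-m}\mp\frac1{1\pm\theta},\qquad l''=\frac{m''}{1-m}+\Big(\frac{m'}{1-m}\Big)^2+\frac1{(1\pm\theta)^2}.
$$
Since $m\le\frac12$, $|m'|\le\frac14$ and $|m''|\le\frac12$, we get $\frac16\le|l'|\le\frac52$ and $|l''|<6$. Thus Assumption 1(a) and the single-sample inequality hold for every outcome. When $w=1$ we have $g^2=2F$, so Assumption 1(b) holds too.

**Change of distribution.** Under $\mathcal Q_\theta$, label $1$ has probability
$$
q(h)=\frac{we^{-h}}{1-w+we^{-h}}\in[we^{-h},w],\qquad\text{with}\quad \frac{dq}{dh}=-q(1-q).
$$
Put $\tilde h=\theta'^2/2$. Then $L_\theta(\theta')=q(h)\tilde h$ and $F(\theta)=q(h)h$, so $L_\theta(\theta')\le F(\theta)$ means $\tilde h\le h$. In that case, since $q$ is nonincreasing,
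$$
F(\theta)-F(\theta')=\int_{\tilde h}^hq(y)\big(1-y(1-q(y))\big)\,dy\ge\tfrac78\,q(h)(h-\tilde h).
$$
This is Assumption 2.

**Reward.** We have $r=m/2$, so $4\Delta=w(1-e^{-h})$. Both $4\Delta$ and $F$ lie in $[whe^{-1/8},wh]$. This gives Assumption 3, and also
$$
w\theta^2/10\le\Delta(\theta)\le w\theta^2/8. \tag{6}
$$

### B.2 Proofs

*Proof of Proposition 4.* The constants (5) determine $\zeta$. Choose $w<\zeta$. For $\eta\le\frac12$ and $z\in[0,1]$ we have $(1-\eta z)^{-1}\le1+z$. The conditional mean of $Z_t$ is at most $w$, so (1) gives
$$
\mathbb E[1/\theta^{(T)}]\le(1+w)^T/\theta^{(0)}.
$$
By (6), the event in the proposition forces $1/\theta^{(T)}\ge\sqrt{w/(10A)}\,(1+\zeta)^T$. By Markov's inequality its probability is $O\big(((1+w)/(1+\zeta))^T\big)$, which tends to $0$. $\square$

*Proof of Proposition 5.* Take $w=1$ and any $\theta^{(0)}>0$. Then $Z_t=1$ and $\theta^{(T)}=(11/12)^T\theta^{(0)}$ under every policy, which proves (a).

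On this instance, (6) gives $T^*=\Omega(\log(1/\varepsilon))$. The last round of an exponential policy alone costs at least $c_{\rm t}(1+u)^{T^*-1}$, which exceeds $\varepsilon^{-a}$ for some $a>0$ and all small $\varepsilon$.

For $n_t=(1+t)^2$, Theorem 2 gives $T^*=O(\log(1/\varepsilon))$ with probability at least $1-\delta$, uniformly over $\mathcal C$. The cost is at most $c_{\rm t}(T^*)^3$. This proves (b), and the same proof covers every subclass of $\mathcal C$ containing the instance above. $\square$

## C Proof of Theorem 6

**Upper bound.** Let $\Phi=\log(r^*/r)$, so that $\Delta\le\Phi$. Since $r(\theta')/r(\theta)=\mathbb E_{\mathcal Q_\theta}e^{l(x;\theta)-l(x;\theta')}$, Jensen's inequality gives
$$
\Phi(\theta')-\Phi(\theta)\le\mathbb E_{\mathcal Q_\theta}\big[l(x;\theta')-l(x;\theta)\big].
$$
Inequality (4) used only smoothness, so it bounds the right side. With $\Phi_t=\Phi(\theta^{(t)})$ and $\rho=\mu/(4\beta)$, we obtain
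$$
\mathbb E\Phi_{t+1}\le(1-\rho)\,\mathbb E\Phi_t+\eta\sigma^2/n_t.
$$
Because $u\le\rho\le\frac14$, the numbers $y_t=(1+u)^t\,\mathbb E\Phi_t$ satisfy $y_{t+1}\le(1-\rho^2)y_t+\sigma^2/\beta$. By induction,
$$
\mathbb E\Phi_t\le A(1+u)^{-t},\qquad A=\max\{\log(1/r_0),\ \sigma^2/(\beta\rho^2)\}.
$$

Let $T\ge0$ be least with $(1+u)^T\ge3A/(\delta\varepsilon)$. Then $S=\sum_{t<T}n_t=O(1/\varepsilon)$. Put $H=3A(1+u)/(u\delta)$. Given the past, $N_t$ has mean $n_t/r(\theta^{(t)})\le n_te^{\Phi_t}/r_0$. By Markov's inequality, each of
$$
\Phi_T\le\varepsilon,\qquad\sum_{t\ge0}\Phi_t\le H,\qquad\sum_{t<T}N_t\mathbf 1\{\Phi_t\le H\}\le\frac{3e^HS}{\delta r_0}
$$
fails with probability at most $\delta/3$. When all three hold, $T^*\le T$ and every indicator equals $1$. The cost is then $O(S)=O(1/\varepsilon)$, uniformly over $\mathcal G$.

**Lower bound.** We use the Gaussian model of Yang et al. in dimension three. Let $\Theta=\mathbb R^3$, $\mathcal P_\theta=\mathcal N(\theta,I)$, $\mathcal R(x)=e^{-\|x\|^2/2}$ and $\|\theta^{(0)}\|=1$. Then
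$$
\mathcal Q_\theta=\mathcal N(\theta/2,I/2),\qquad r(\theta)=2^{-3/2}e^{-\|\theta\|^2/4},\qquad\nabla l=\theta-x.
$$
So $\nabla^2l=I$, $\|g\|^2=\|\theta\|^2/4=\Phi$, the gradient variance is $\frac32$, and $r(\theta^{(0)})>\frac14$. The instance lies in $\mathcal G$.

Given the past, $\theta^{(t+1)}$ is Gaussian with covariance $\eta^2I/(2n_t)$, so its density is $O(n_t^{3/2})$. For $\varepsilon\le r^*/2$, the set $\{\Delta\le\varepsilon\}$ lies in the ball $\|\theta\|^2\le8\varepsilon/r^*$. Hence, for a constant $B$ depending only on $\eta$,
$$
\Pr[\Delta(\theta^{(t+1)})\le\varepsilon]\le B(n_t\varepsilon)^{3/2}.
$$

Fix $M>0$, and let $k$ be largest with $\sum_{t<k}n_t\le M/\varepsilon$. As $\varepsilon\to0$ we have $k\to\infty$, and eventually $T^*\ge1$. A constant or polynomial policy is nondecreasing and satisfies $n_{k-1}=O(k^{-1}\sum_{t<k}n_t)$, so $\varepsilon n_{k-1}\to0$. Therefore
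$$
\Pr[T^*\le k]\le B\sum_{t<k}(n_t\varepsilon)^{3/2}\le BM(\varepsilon n_{k-1})^{1/2}\to0.
$$
If $T^*>k$, the cost exceeds $(c_{\rm g}+c_{\rm t})M/\varepsilon$, because $N_t\ge n_t$. Since $M$ is arbitrary, $\varepsilon W_{\mathcal G}\to\infty$. $\square$

## D Limitations

Theorem 2 proves the convergence theorem under the averaged gradient condition, and Proposition 4 rules out the single-sample version. To reach the probability $1-\sum_tn_t^{-4}$, we absorb a fixed number $s$ of early rounds into the $O(\cdot)$ constant, which the original statement leaves unspecified. With no rounds discarded, the same proof gives the prefactor $c_2F(\theta^{(0)})$ with probability at least $1-K\sum_{t<T}1/n_t$.

Theorem 6 concerns a different class of instances from Theorem 4.4 of Yang et al., so it replaces that statement and does not prove it. Our counterexamples do not bear on their exact Gaussian calculation (Theorem 3.1) or on their experiments.
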